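# HOW MANY LEVEL SETS DOES A MINIMAX THEOREM NEED?

Claude

*Autonomous unpublished manuscript*

Topological minimax theorems usually require all finite intersections of sublevel sets to be connected. We show that, when the minimizing variable ranges over a Peano continuum and the other hypotheses of König's theorem are kept, intersections of at most $k$ sets suffice if and only if the continuum has no $(k+1)$-connected graph as a minor. Thus five sets are enough for every compact subset of the plane, four are not enough for the disc, and no number is enough for the three-dimensional cube. For two Peano continua, the number of sets can be bounded in both variables at once if and only if one of the continua excludes some $K_{2,n}$ as a minor.

Connectedness of all finite intersections of sublevel sets is a standing hypothesis of topological minimax theory, from Terkelsen [15] to König [7] and the unifying theorem of Oettli and Schläger [10]. The last paper examines when arbitrary intersections of superlevel sets may be replaced by finite ones. It also singles out the theorems of Ricceri [12], in which one space is a real interval, as the only ones known to work with single level sets. On the circle, single level sets no longer suffice ([13], Remark 1). This suggests a question which seems not to have been asked: on a given space, how many level sets have to be intersected? We answer it for all Peano continua. The usual induction yields $k+1$ sets with a common point and then stops. We replace the rest of it by a new Helly-type theorem, and we show that the resulting bound is exact even for continuous functions that are concave in the maximizing variable.

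## 1. Preliminaries.

Let $X,Y$ be nonempty topological spaces and $f:X\times Y\to\overline{\mathbb R}$. We put

$$\alpha:=\sup_X\inf_Y f,\qquad \beta:=\inf_Y\sup_X f,$$

so that $\alpha\le\beta$, and we disregard the trivial case $\alpha=+\infty$. We call $f$ *semicontinuous* if it is upper semicontinuous in $x$ and lower semicontinuous in $y$. For $\lambda\in\mathbb R$, $A\subseteq X$, $B\subseteq Y$ let

$$F_\lambda(A):=\{y\mid f(x,y)\le\lambda\ \ \forall x\in A\},\qquad F^\lambda(B):=\{x\mid f(x,y)\ge\lambda\ \ \forall y\in B\}.$$

As in [10], $F_\lambda(A,a)$ stands for $F_\lambda(A\cup\{a\})$, and so on. A *border set* is a set of real numbers greater than $\alpha$ with infimum $\alpha$. The empty set counts as connected. For an integer $k\ge1$ we consider the following conditions.

**A(k).** *There is a border set $\Lambda_A$ such that $F_\lambda(A)$ is connected whenever $\lambda\in\Lambda_A$ and $1\le|A|\le k$.*

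**B(k).** *There is a border set $\Lambda_B$ such that $F^\mu(B)$ is connected whenever $\mu\in\Lambda_B$ and $|B|\le k$.*

**B.** *There is a border set $\Lambda_B$ such that $F^\mu(B)$ is connected for all $\mu\in\Lambda_B$ and all $B\subseteq Y$.*

A condition holds *at all levels* if the sets in question are connected for every real level. König's theorem, in the form given in [10], yields $\alpha=\beta$ if $Y$ is compact, $f$ is semicontinuous, B holds, and $F_\lambda(A)$ is connected for all nonempty finite $A$ and all $\lambda$ in a border set.

A *Peano continuum* $Z$ is a nonempty compact, connected, locally connected metrizable space. Its connected open subsets are arcwise connected. By a theorem of Bing [1], it has a compatible metric $d$ in which any two points are joined by an isometric copy of a real interval. We always use such a metric; in particular, balls are connected.

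Abstract graphs are finite and simple. A graph is *$k$-connected* if it has more than $k$ vertices and remains connected when fewer than $k$ of them are deleted. A *graph in $Z$* is a subspace homeomorphic to a compact polyhedron of dimension at most one.

An abstract graph $H$ is a *minor of $Z$* if it is a minor of a triangulation of some graph in $Z$. Equivalently, $Z$ contains a *model* of $H$. This consists of disjoint trees $T_v$, one for each vertex, and of an arc from $T_u$ to $T_v$ for each edge $uv$, the interiors of the arcs being disjoint from each other and from the trees. Two disjoint trees joined in this manner by $n$ arcs form an *$n$-bundle*, and these arcs are its *rungs*. Clearly $Z$ contains an $n$-bundle if and only if $K_{2,n}$ is a minor of $Z$. With $\sup\emptyset:=0$, we set

$$\kappa(Z):=\sup\{k\mid Z\text{ has a $k$-connected minor}\},\qquad \theta(Z):=\sup\{n\mid Z\text{ contains an $n$-bundle}\}.$$

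In a $k$-connected graph with $k\ge2$, every vertex has at least $k$ neighbours and the other vertices span a connected graph. Hence $\kappa(Z)\le\theta(Z)$.

We need one step of the classical induction. The argument is that of [6], [7], [10], except that we leave the separating set free.

**Proposition.** *Let $f$ be upper semicontinuous in $x$, let $A\subseteq X$, and let $\rho<\lambda<\mu\le\nu$. Suppose that, for every $x\in X$, $F_\rho(A,x)$ is nonempty and $F_\lambda(A,x)$ is connected. Let $F_\nu(A)$ be the disjoint union of sets $S,W_1,W_2$, where $W_1$ and $W_2$ are closed in $W_1\cup W_2$. If there are $a_1,a_2\in X$ with $F_\nu(A,a_i)\subseteq W_i$ for $i=1,2$, then $F^\mu(S)$ is disconnected.*

Indeed, let $T:=F^\mu(S)$ and $T_i:=T\cap F^\lambda(F_\rho(A)\cap W_i)$. The sets $T_i$ are closed in $T$. Since $f(a_1,\cdot)>\nu$ on $S\cup W_2$, we have $a_1\in T_2$; likewise $a_2\in T_1$. For $x\in T$, the connected set $F_\lambda(A,x)$ lies in $W_1\cup W_2$. So it misses some $W_i$, and then $x\in T_i$. Finally, if $x\in T_1\cap T_2$, then $F_\rho(A,x)$ misses $S$, $W_1$ and $W_2$, which is impossible. Thus $T_1,T_2$ disconnect $T$.

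## 2. The results.

**Theorem 1.** *For a Peano continuum $Z$ and an integer $k\ge1$ the following are equivalent.*

(a) *$\kappa(Z)\le k$.*

(b) *A family of closed subsets of $Z$ has a common point whenever any $k$ or fewer members have connected intersection and any $k+1$ or fewer have nonempty intersection.*

(c) *If $Y$ is a nonempty closed subset of $Z$, $X$ is any nonempty topological space, and $f$ is semicontinuous and satisfies* A(k) *and* B, *then $\alpha=\beta$.*

(d) *If $Y=Z$, $X$ is a finite-dimensional simplex, and $f$ is real-valued, continuous, concave in $x$, and satisfies* A(k) *at all levels, then $\alpha=\beta$.*

Thus, unless $Z$ is a point, $\kappa(Z)$ is exactly the number of level sets needed. Some values are:

| $Z$ | $\kappa(Z)$ |
|---|---|
| arc, or any dendrite other than a point | $1$ |
| circle | $2$ |
| disc, sphere $S^2$ | $5$ |
| closed surface of Euler characteristic $\chi\le1$, other than the Klein bottle | $\lfloor(5+\sqrt{49-24\chi})/2\rfloor$ |
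| $[0,1]^n$, $n\ge3$ | $\infty$ |

These are standard facts about graphs. The minors of a dendrite are forests, and those of the circle have maximal degree at most two. A planar graph has a vertex of degree at most five, and the icosahedron is $5$-connected. The upper bound for surfaces follows from Euler's formula [2], and by the map colour theorem [14] it is attained by a complete graph. Every graph embeds in $[0,1]^3$.

Theorem 1 keeps condition B in full. Our second result tells when both conditions can be bounded.

**Theorem 2.** *Let $X$ and $Y$ be Peano continua and $k\ge1$.*

(a) *If $\theta(X)\le k$ or $\theta(Y)\le k$, then $\alpha=\beta$ for every semicontinuous $f$ satisfying* A(k) *and* B(k) *at all levels.*

(b) *If $\theta(X)=\theta(Y)=\infty$, then there is a continuous $f:X\times Y\to[0,1]$ which satisfies* A(k) *and* B(k) *at all levels and has $\alpha=0$, $\beta=1$.*

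We prove the two easy implications of Theorem 1 at once. Consider the statement

$$F_\lambda(A)\ne\emptyset\quad\text{whenever }\lambda>\alpha\text{ and }|A|\le m.\tag{1}$$

It is true for $m=1$ by the definition of $\alpha$. Under the hypotheses of (c), suppose that it holds for some $m\le k$ but not for $m+1$. Then we find $A$ with $|A|=m-1$, points $a_1,a_2$, and levels such that

$$F_\nu(A,a_1,a_2)=\emptyset,\qquad \alpha<\rho<\lambda<\mu<\nu,\qquad \lambda,\nu\in\Lambda_A,\quad\mu\in\Lambda_B.\tag{2}$$

The Proposition, applied to the disjoint closed sets $W_i:=F_\nu(A,a_i)$, contradicts B. So (1) holds for $m=k+1$. If (b) is true, it follows that $F_\lambda(X)\neq\emptyset$, and hence $\beta\le\lambda$, for every $\lambda\in\Lambda_A$. Thus (b) implies (c). Further, (c) implies (d), because concavity makes all $F^\mu(B)$ convex.

Sections 3 and 4 show that (a) implies (b), and Section 5 that (d) implies (a). Theorem 2 is proved in Section 6.

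## 3. Contractions.

The closest predecessors of (b) assume that *all* intersections are connected. For such families in a graph, Duchet and Meyniel [3] bounded the Helly number by the order of the largest complete minor, and Holmsen, Kim and Lee [5] related complete minors to the homology of the nerve. In the plane, the Helly number is at most four if all intersections are path-connected; see [11], Theorem 23. There are also theorems, such as Montejano's [9], which restrict only intersections of boundedly many sets, but these require higher homology groups to vanish. In (b) the sets may have holes, and large subfamilies may have disconnected intersections. The governing invariant is then different: in the plane the extremal minor is the icosahedron instead of $K_4$.

Given sets $V_1,\dots,V_n$ and $J\subseteq\{1,\dots,n\}$, we write $V_J:=\bigcap_{j\in J}V_j$, with $V_\emptyset$ the whole space.

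**Lemma 1.** *Let $V_1,\dots,V_n$ be sets of vertices of a connected graph $G$, with no vertex common to all. Suppose that $V_J$ induces a connected subgraph for $|J|\le k$ and is nonempty for $|J|\le k+1$. Then $G$ has a $(k+1)$-connected minor.*

For the proof, call a set of vertices *small* if it is disjoint from some $V_j$. Single vertices are small. So we may choose a partition of the vertices into connected small sets with as few parts as possible. Let $H$ arise from $G$ by contracting each part. Any $k+1$ small sets miss some vertex, so $H$ has at least $k+2$ vertices.

Assume that $H$ is not $(k+1)$-connected. Then there are parts $P_1,\dots,P_r$, $r\le k$, whose removal disconnects $G$. Choose $j_i$ with $P_i\cap V_{j_i}=\emptyset$, and let $J:=\{j_1,\dots,j_r\}$. The nonempty connected set $V_J$ lies in one component of $G-(P_1\cup\dots\cup P_r)$. Let $K$ be the vertex set of another component; it is a union of parts. We shall hand over the vertices of $K$, one at a time, to $P_1,\dots,P_r$, keeping each $P_i$ connected and disjoint from $V_{j_i}$. This gives a partition into fewer connected small sets, a contradiction.

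Let $R\subseteq K$ be the set of vertices not yet handed over, and suppose $R\ne\emptyset$. Every neighbour of $R$ outside $R$ belongs to one of the current sets $P_i$. For $v\in R$ let

$$I(v):=\{j\in J\mid v\in V_j\},$$

and let $I$ be maximal under inclusion among these index sets. The connected set $V_I$ meets $R$, and it contains $V_J$, which is nonempty and disjoint from $R$. Hence there is an edge $uw$ with $u,w\in V_I$, $u\in R$, $w\notin R$. Let $w\in P_i$. Since $w\notin V_{j_i}$, we have $j_i\notin I$. But $I(u)=I$ by maximality, so $u\notin V_{j_i}$. Thus $u$ may be added to $P_i$, and the lemma is proved.

## 4. Graphs in continua.

We now replace closed subsets of a Peano continuum $Z$ by subgraphs of a graph in $Z$. For open sets in the plane such a passage is used in [5]. Here more care is needed, since the sets need not contain arcs, and an arc added to one intersection may create new components in others. We begin with a routine fact; a point is regarded as a degenerate arc.

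**Lemma 2.** *If $G$ is a graph in $Z$ and $a,b$ lie in a connected open set $O$, then there is an arc $\gamma\subseteq O$ from $a$ to $b$ such that $G\cup\gamma$ is a graph.*

We may assume $a,b\in G$. Take any arc $\gamma_0\subseteq O$ from $a$ to $b$. The components of $G\cap O$ are open in $G$, so they divide $\gamma_0\cap G$ into finitely many disjoint compact sets. Only finitely many components of $\gamma_0\setminus G$ have their ends in two different ones of these sets. Adding those components to $G$ gives a graph $G'$.

Now $\gamma_0\cap G$ lies in a single component of $G'\cap O$. Otherwise, take two of its points from different components, as close as possible along $\gamma_0$. No point of $G$ lies between them, so the subarc between them has been added, a contradiction. Any arc from $a$ to $b$ in $G'\cap O$ serves as $\gamma$.

**Lemma 3.** *Let $C_1,\dots,C_n$ be closed subsets of $Z$. There are a connected graph $G$ in $Z$ and subcomplexes $G_1,\dots,G_n$ of a triangulation of $G$ such that, for every $J\neq\emptyset$, $G_J$ is empty if and only if $C_J$ is empty, and $G_J$ is connected if $C_J$ is connected.*

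We first pass to open sets. For $J\ne\emptyset$ let

$$N(J):=\{z\mid d(z,C_J)<\varepsilon_{|J|}\},$$

which is empty if $C_J$ is. The numbers $\varepsilon_n\ge\dots\ge\varepsilon_1>0$ are chosen in this order. By compactness, we can make $\varepsilon_{s-1}$ so small that, for $|J|=s$, every point at distance less than $\varepsilon_{s-1}$ from each $C_j$, $j\in J$, lies in $N(J)$. Then

$$N(J)\cap N(K)\subseteq N(J\cup K).$$

This is trivial if one of $J,K$ contains the other, and otherwise it follows from $|J|,|K|<|J\cup K|$. Consequently, the open sets $O_j:=\bigcup_{K\ni j}N(K)$ satisfy

$$O_J=\bigcup_{K\supseteq J}N(K)\qquad(J\ne\emptyset).$$

So $O_J$ contains $C_J$ and is a union of balls centred in $C_J$. Hence it has finitely many components, it is empty if $C_J$ is empty, and it is connected if $C_J$ is connected.

Choose a finite set $M$ meeting every component of every $O_J$, including $O_\emptyset=Z$. Starting from $M$, we build $G$ by adding finitely many arcs according to Lemma 2. Each arc carries a label $J$ and lies in $O_J$. At every stage, $G_j$ denotes the union of $M\cap O_j$ and all arcs whose label contains $j$. Thus $M\cap O_J\subseteq G_J\subseteq O_J$, and the $G_j$ are subcomplexes of a suitable triangulation of $G$.

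To begin with, for each $J$ and any two points of $M$ in the same component of $O_J$, we add an arc with label $J$ between them. Then we carry out rounds $s=1,\dots,n$. In round $s$, for every $J$ with $|J|=s$ and every component which $G_J$ has at the start of the round, we add an arc with label $J$ from that component to $M$. The resulting graph is connected.

Let $\tau(z):=\{j\mid z\in G_j\}$. We claim that after round $s$ every $z$ with $1\le|\tau(z)|\le s$ is joined to $M$ within $G_{\tau(z)}$. If $z$ lies on an arc added in round $s$, then $\tau(z)$ equals the label of this arc, and the claim is clear. Otherwise $\tau(z)$ has not changed during the round. The claim then follows by induction if $|\tau(z)|<s$, and by construction if $|\tau(z)|=s$.

After round $n$, every $z\in G_J$ is therefore joined to $M\cap O_J$ within $G_{\tau(z)}\subseteq G_J$. If $C_J$ is connected, the initial arcs join all points of $M\cap O_J$ within $G_J$. This proves Lemma 3.

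Suppose now that (b) of Theorem 1 fails. By compactness it fails for a finite family $C_1,\dots,C_n$. Lemma 1, applied to the vertex sets of the $G_j$, gives a $(k+1)$-connected minor of $Z$. Thus (a) implies (b).

## 5. Concave counterexamples.

Our examples are built on graphs. To extend them without disconnecting level sets, we use a variant of Hausdorff's extension formula [4].

**Lemma 4.** *Let $G$ be a nonempty closed subset of a Peano continuum $Z$, and let $\delta>0$. One can assign to every continuous $\varphi:G\to[0,1]$ a continuous extension $E\varphi:Z\to[0,1]$ so that the following hold.*

(i) *If $\varphi\le\psi+\varepsilon$ with a constant $\varepsilon\ge0$, then $E\varphi\le E\psi+\varepsilon$.*

(ii) *From every $z\in Z$ there is a path to $G$ along which all $E\varphi$ are nonincreasing.*

(iii) *For every $z\in Z$, either $E\varphi(z)=1$ for all $\varphi$, or there are a nonempty compact $D\subseteq G$ of diameter less than $\delta$ and a continuous $c:D\to\mathbb R$ such that $E\varphi(z)=\min\{1,\max_D(\varphi+c)\}$ for all $\varphi$.*

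For $z\notin G$ and $r:=d(z,G)$ we define

$$E\varphi(z):=\min\Big\{1,\ \frac{4r}{\delta}+\max_{w\in G}\Big(\varphi(w)-\frac{d(z,w)-r}{r}\Big)\Big\}.$$

Property (i) and continuity off $G$ are evident. Taking for $w$ a point nearest to $z$, we see that the inner maximum is nonnegative. It is therefore attained in $D:=\{w\in G\mid d(z,w)\le2r\}$, and it lies between $\min_D\varphi$ and $\max_D\varphi$. This gives continuity at the points of $G$. It also gives (iii), the two cases being $4r\ge\delta$ and $4r<\delta$; for $z\in G$ take $D=\{z\}$.

For (ii), move $z$ with unit speed along a shortest path to $G$. Then $r$ decreases with unit speed, while $d(z,w)$ decreases at most that fast. Hence the nonnegative quantity $(d(z,w)-r)/r$ does not decrease, and the lemma follows.

Now let $H$ be a $(k+1)$-connected minor of $Z$ with $n$ vertices, and let $G\subseteq Z$ be a model of it. Parametrize each connecting arc by an interval. For a vertex $v$ define $\psi_v:G\to[0,1]$ as follows. It vanishes on $T_v$ and on the adjacent halves of the arcs leaving $T_v$, it increases linearly to $1$ on the other halves of these arcs, and it equals $1$ elsewhere. Let $X$ be the simplex of probability vectors $(x_v)$, and put

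$$f(x,y):=\min_v\,x_v\big(E(1-\psi_v)(y)-1\big),\qquad y\in Z.$$

This function is continuous, nonpositive, and concave in $x$. Each $f(x,\cdot)$ is nonincreasing along the paths of (ii), and on $G$ it equals $-\max_v x_v\psi_v$.

Given $x$, choose $v$ with $x_v\ge1/n$ and $y\in T_w$ with $w\ne v$. This shows $\alpha\le-1/n$. Given $y$, follow its path to a point of $G$. Some $\psi_v$ vanishes there, and the vector $x$ with $x_v=1$ has $f(x,y)=0$. Hence $\beta=0>\alpha$.

It remains to verify A(k) at every level $\lambda<0$, the other levels being trivial. By (ii) it suffices to show that $F_\lambda(A)\cap G$ is connected. We have

$$G\setminus F_\lambda(x)=\bigcap_{v:\ x_v\ge|\lambda|}\{\psi_v<|\lambda|/x_v\}.$$

Apart from $G$ and $\emptyset$, which cause no difficulty, only two kinds of sets arise in this way:

- a tree $T_v$ together with an initial segment of each arc leaving it, each segment containing the midpoint but not the far end;
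- an open subinterval of one connecting arc, containing its midpoint.

Remove from $G$ at most $k$ such sets, and let $H'$ arise from $H$ by deleting the corresponding vertices and edges. Each deletion lowers the connectivity by at most one, so $H'$ is connected. All pieces removed from a given arc contain its midpoint, so together they form one interval. What remains of $G$ is therefore a model of $H'$ with some segments attached to its trees, and this is connected.

Thus (d) fails whenever (a) fails, and Theorem 1 is proved.

## 6. Bounds on both sides.

In Section 2, condition B was applied to a separating set $S$. To manage with B(k), we need a separating set of at most $k$ points. The next lemma is a form of the classical $n$-arc theorem (see [16]); we include a proof of the version required.

**Lemma 5.** *Let $C_1,C_2$ be disjoint nonempty continua in a Peano continuum $Z$ with $\theta(Z)\le k$. Then there is a set $S_0$ of at most $k$ points such that $C_1$ and $C_2$ lie in different components of $Z\setminus S_0$.*

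Choose connected open sets $N_i\supseteq C_i$ with disjoint closures, open sets $N_i'\supseteq C_i$ with $\overline{N_i'}\subseteq N_i$, and points $c_i\in C_i$. Let $K:=Z\setminus(N_1'\cup N_2')$, and suppose the assertion false. Then every $k$-tuple of points of $K$ is avoided by an arc from $c_1$ to $c_2$, and hence by the closure of a connected open neighbourhood of that arc. Since $K^k$ is compact, finitely many such neighbourhoods suffice for all tuples. By Lemma 2 there is a graph $G$ containing an arc from $c_1$ to $c_2$ in each of them.

The compact set $G\cap\overline{N_i'}$ meets only finitely many components of $G\cap N_i$. Join these to $c_i$ within $N_i$, for $i=1,2$, to obtain a graph $G'$. Let $T_i$ be the component of $c_i$ in $G'\cap\overline{N_i}$; it contains $G\cap N_i'$. Triangulate $G'$ so that $T_1,T_2$ are subcomplexes with no edge between them. No $k$ vertices outside $T_1\cup T_2$ separate $T_1$ from $T_2$, because those of them which lie in $G$ belong to $K$. By Menger's theorem there are $k+1$ internally disjoint paths from $T_1$ to $T_2$. With spanning trees of $T_1$ and $T_2$ they form a $(k+1)$-bundle, a contradiction.

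We deduce part (a) of Theorem 2. Passing to $(y,x)\mapsto-f(x,y)$ if necessary, we may assume $\theta(Y)\le k$. Suppose that (1) holds for some $m\le k$ but not for $m+1$, so that we have (2). The sets $C_i:=F_\nu(A,a_i)$ are disjoint nonempty continua. Take $S_0$ from Lemma 5, and let $O$ be the component of $Y\setminus S_0$ containing $C_1$; it is open and closed in $Y\setminus S_0$. The Proposition, applied to

$$S:=F_\nu(A)\cap S_0,\qquad W_1:=F_\nu(A)\cap O,\qquad W_2:=F_\nu(A)\setminus(S_0\cup O),$$

contradicts B(k). So (1) holds for $m=k+1$. As $\kappa(Y)\le\theta(Y)\le k$, Theorem 1(b) gives $\alpha=\beta$.

We turn to part (b). Choose a bundle $G\subseteq Y$ with trees $T_1,T_2$ and rungs indexed by $j\in\{1,\dots,k^2+1\}$. Choose a bundle $G'\subseteq X$ with trees $T_1',T_2'$ and rungs indexed by the $k$-element subsets $I$ of this index set. Let $t:G\to[-2,2]$ equal $-2$ on $T_1$ and $2$ on $T_2$, and let it be a homeomorphism on each rung. Put

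$$q_1:=\max\{0,-t-1\},\qquad q_2:=\max\{0,t-1\},\qquad q_0:=1-q_1-q_2,$$

and define $p_1,p_2,p_0$ on $G'$ in the same way. Let $\delta>0$ be less than the distance between the supports of $p_1$ and $p_2$, and less than that between the supports of $q_1$ and $q_2$. On $G'\times G$ we set

$$g:=p_1(1-q_1)+p_2(1-q_2)+\eta\,p_0q_0,\tag{3}$$

where, for $x$ on rung $I$ and $y$ on rung $j$, $\eta:=1$ if $j\in I$ and $\eta:=0$ otherwise. Since $p_0$ and $q_0$ vanish on the trees, $g$ is well defined and continuous. Moreover,

$$1-g=q_1(1-p_2)+q_2(1-p_1)+(1-\eta)\,p_0q_0,\tag{4}$$

so $g$ takes values in $[0,1]$.

Call a subset of a bundle *anchored* if it contains every tree it meets and, with any point of a closed half of a rung, it contains the segment from that point to the tree at the end of this half. Unions and intersections of anchored sets are anchored. An anchored set is connected unless it contains both trees and no entire rung. By (3) and (4), the sublevel sets of each $g(x,\cdot)$ and the superlevel sets of each $g(\cdot,y)$ are anchored.

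Let $D\subseteq G'$ have diameter less than $\delta$. Then one of $p_1,p_2$ vanishes on $D$, say $p_2$. For $x\in D$, the function $g(x,\cdot)$ is $0$ on $T_1$, equals $p_1(x)$ on $T_2$, and is at most $p_1(x)$ on all rungs with at most $k$ exceptions. Hence any union of sublevel sets of the functions $g(x,\cdot)$, $x\in D$, taken at arbitrary levels, has the following property.

(5) *It is anchored, and if it contains both trees, then it contains all but at most $k$ rungs.*

Similarly, let $D\subseteq G$ have diameter less than $\delta$, with $q_2=0$ on $D$, say. For $y\in D$, the function $1-g(\cdot,y)$ is $0$ on $T_2'$, equals $q_1(y)$ on $T_1'$, and is at most $q_1(y)$ on all rungs $I$ containing a certain index $j$. So any union of superlevel sets of the functions $g(\cdot,y)$, $y\in D$, has the following property.

(6) *It is anchored, and if it contains both trees, then for some $j$ it contains all rungs $I\ni j$.*

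At most $k$ sets with property (5) have connected intersection, because there are more than $k^2$ rungs. The same is true for (6), because any $k$ indices belong to a common $I$.

Now we apply Lemma 4 to $G\subseteq Y$ and to $G'\subseteq X$, and define

$$h(x,\cdot):=E_Y\,g(x,\cdot)\quad(x\in G'),\qquad f(\cdot,y):=1-E_X\big(1-h(\cdot,y)\big)\quad(y\in Y).$$

By (i), the extension operators are nonexpansive for the supremum norm, so $h$ and $f$ are jointly continuous. By (i) and (ii), every $f(x,\cdot)$ is nonincreasing along the paths leading to $G$, and every $f(\cdot,y)$ is nondecreasing along the paths leading to $G'$. We have seen that each $g(x,\cdot)$ takes the value $0$ and each $g(\cdot,y)$ takes the value $1$. It follows that $\alpha=0$ and $\beta=1$.

By (iii), for each $x\in X$ the restriction of $f(x,\cdot)$ to $G$ is either zero or of the form

$$\max\big\{0,\ \min_{x'\in D}\big(g(x',\cdot)-c(x')\big)\big\},\qquad \operatorname{diam}D<\delta.$$

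Hence every $F_\lambda(x)\cap G$ has property (5). Likewise, for each $y\in Y$ the restriction of $f(\cdot,y)$ to $G'$ is either $1$ or of the form $\min\{1,\max_{y'\in D}(g(\cdot,y')+c(y'))\}$ with $\operatorname{diam}D<\delta$. Hence every $F^\mu(y)\cap G'$ has property (6).

So $F_\lambda(A)\cap G$ and $F^\mu(B)\cap G'$ are connected for $|A|,|B|\le k$. The paths of (ii) show that $F_\lambda(A)$ and $F^\mu(B)$ are connected as well. This proves Theorem 2.

## 7. Further remarks.

Condition B entered Theorem 1(c) only through (1) for $m=k+1$. The induction step of [10] uses connectedness in $Y$ only for the sets $F_\lambda(A,a)$, so its first $k$ applications need no more than A(k). Therefore (c) remains true if B and upper semicontinuity in $x$ are replaced by any of the conditions B1–8 of [10], including the staircase conditions. We have treated closed sublevel sets only; the variant of A1 in [10] with strict inequalities is not covered.

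The bound may also be placed on the other side. König [8] showed that finite intersections suffice in B when $X$ is compact and normal. In our setting this can be sharpened:

*Let $X$ be a closed subset of a Peano continuum $Z$ with $\kappa(Z)\le k$, and let $Y$ be a compact connected Hausdorff space. If $f$ is semicontinuous and satisfies* B(k), *and $F_\lambda(A)$ is connected for all finite $A$ and all $\lambda$ in a border set $\Lambda_A$, then $\alpha=\beta$.*

Indeed, directed intersections of Hausdorff continua are connected, so $F_\lambda(A)$ is connected for every $A\subseteq X$ and $\lambda\in\Lambda_A$. Suppose $\alpha<\beta$. Call a level $\rho>\alpha$ *$m$-good* if $F^\rho(B)\neq\emptyset$ for $|B|\le m$. Every level between $\alpha$ and $\beta$ is $1$-good. If $\rho$ is $m$-good and $m\le k$, choose $\lambda\in\Lambda_B$ and $\mu\in\Lambda_A$ with $\rho>\lambda>\mu$. The Proposition, applied to $(y,x)\mapsto-f(x,y)$ at the levels $-\rho,-\lambda,-\mu,-\mu$, shows that $\mu$ is $(m+1)$-good. So some level is $(k+1)$-good, and then so is every smaller $\lambda\in\Lambda_B$. Theorem 1(b) now gives $F^\lambda(Y)\ne\emptyset$, contradicting $\lambda>\alpha$.

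For semicontinuous functions on a product of two discs, the situation is therefore as follows. Intersections of at most five level sets suffice in either variable, provided that all intersections are connected in the other. No finite number suffices in both variables at once.

## REFERENCES

[1] R. H. Bing, *Partitioning a set,* Bull. Amer. Math. Soc., 55 (1949), pp. 1101–1110.

[2] R. J. Cook, *Heawood's theorem and connectivity,* Mathematika, 20 (1973), pp. 201–207.

[3] P. Duchet, H. Meyniel, *Ensembles convexes dans les graphes I: Théorèmes de Helly et de Radon pour graphes et surfaces,* European J. Combin., 4 (1983), pp. 127–132.

[4] F. Hausdorff, *Über halbstetige Funktionen und deren Verallgemeinerung,* Math. Z., 5 (1919), pp. 292–309.

[5] A. F. Holmsen, M. Kim, S. Lee, *Nerves, minors, and piercing numbers,* arXiv:1706.05181.

[6] J. Kindler, *Intersection theorems and minimax theorems based on connectedness,* J. Math. Anal. Appl., 178 (1993), pp. 529–546.

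[7] H. König, *A general minimax theorem based on connectedness,* Arch. Math., 59 (1992), pp. 55–64.

[8] H. König, *Addendum to "A general minimax theorem based on connectedness",* Arch. Math., 64 (1995), pp. 139–143.

[9] L. Montejano, *A new topological Helly theorem and some transversals results,* arXiv:1407.1947.

[10] W. Oettli, D. Schläger, *A unifying minimax theorem,* Le Matematiche, 53 (1998), pp. 185–200.

[11] P. Paták, Z. Patáková, *Helly-type problems from a topological perspective,* arXiv:2602.07552.

[12] B. Ricceri, *Some topological mini-max theorems via an alternative principle for multifunctions,* Arch. Math., 60 (1993), pp. 367–377.

[13] B. Ricceri, *Minimax theorems in a fully non-convex setting,* arXiv:1812.06826.

[14] G. Ringel, *Map Color Theorem,* Springer, Berlin, 1974.

[15] F. Terkelsen, *Some minimax theorems,* Math. Scand., 31 (1972), pp. 405–413.

[16] G. T. Whyburn, *On n-arc connectedness,* Trans. Amer. Math. Soc., 63 (1948), pp. 452–456.
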